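# On the Communication Complexity of Distributed Approximate Newton Methods: A Cube-Root Law, Matching Lower Bounds and Globalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Accelerated variants of DANE minimize an average of $m$ similar convex functions on $\mathbb R^p$ in about $\sqrt K$ rounds, where $K$ is the ratio of Hessian dissimilarity to strong convexity. This rate is regarded as optimal because of lower bounds for linear-span methods. We determine the complexity of the quadratic problem when each machine may send an *arbitrary* message of $\tilde O(p)$ bits per round. For $m\ge C\log^2p$ it is
$$\tilde\Theta\Big(1+\min\big\{\sqrt K,\ (Kp/m)^{1/3},\ p\big\}\Big).$$
Thus the accepted rate is optimal only for $m\lesssim p/\sqrt K$. Beyond that point, more machines mean fewer rounds. For non-quadratic objectives with Lipschitz Hessian, we give a globally convergent method that keeps the cube-root rate under moderate nonlinearity. It is optimal up to logarithms outside one window of parameters, and within the power $10/9$ of optimal inside it, provided $p\ge K^{3/2}$.

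## 1. Introduction

We study the distributed problem
$$\min_{w\in\mathbb R^p}F(w)=\frac1m\sum_{j=1}^mF_j(w),\tag{1}$$
where machine $j$ knows only the convex function $F_j$ and machine 1 is the master. In empirical risk minimization, $F_j$ averages $n$ of the $N=mn$ losses. Each machine sends about one $p$-dimensional vector per round, and the aim is to use few rounds.

### 1.1 Review of DANE and its known bounds

Suppose that $F$ is $\mu$-strongly convex and that the local objectives are *$\gamma$-related*:
$$\|\nabla^2F_j(w)-\nabla^2F(w)\|\le\gamma\quad\text{for all }j,w.$$
Put $K=\gamma/\mu$. DANE (Shamir et al., 2014) combines the global gradient with local curvature. Yuan and Li (2019) let only the master solve a subproblem and add heavy-ball momentum. Their method DANE-HB takes $\tilde O(\sqrt K)$ rounds on quadratics, and has the same rate near the minimizer when the Hessian is Lipschitz. Tian et al. (2022) and Kovalev et al. (2022) later obtained this rate globally.

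**Open issues and motivation.** These rates match the $\Omega(\sqrt K)$ bound of Arjevani and Shamir (2015). That bound restricts messages to certain linear spans, and its authors asked for multi-round bounds without the restriction. Yuan and Li measure rounds against $m$ in fixed dimension and single out federated learning, where $m$ is huge. In that regime the network carries far more than $p$ numbers per round, yet their master uses no curvature except its own. This suggests two questions.

- **Question 1.** *How many rounds does the quadratic problem need, as a function of $K$, $m$ and $p$?*
- **Question 2.** *Does the answer persist, globally, for objectives with Lipschitz Hessian?*

### 1.2 Overview of our contribution

Let $\nabla^2F$ be $\nu$-Lipschitz and let the minimizer satisfy $\|w^*\|\le D$. Define
$$Q=Kp/m,\qquad M=\nu D/\mu .$$
We propose DANE-S (DANE with Sketches) and a global version, DANE-SG. We also prove lower bounds that assume nothing about the content of messages.

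| Result | Quadratic problem | Non-quadratic problem |
|---|---|---|
| DANE-HB | $\sqrt K$ | $\sqrt K$, local |
| Tian et al.; Kovalev et al. | $\sqrt K$ | $\sqrt K$ |
| **Upper bounds (this paper)** | $\min\{\sqrt K,Q^{1/3},p\}$ | $\min\{\sqrt K,\ Q^{1/3}+Q^{1/9}M^{2/9}+M^{2/7}\}$ |
| **Lower bounds (this paper)** | $\min\{\sqrt K,Q^{1/3},p\}$ | $\min\{\sqrt K,\ Q^{1/3}+M^{2/7}\}$ |

*Table 1. Rounds, up to logarithmic factors and an additive 1. The lower bounds assume $m\ge C\log^2p$. The last entry also assumes $p\ge K^{3/2}$.*

**Highlight of results.**

- Question 1 is settled up to logarithms. The main work is the lower bound. It must tolerate $p^2/\mathrm{polylog}(p)$ bits of communication with no polynomial loss in the condition number, since any such loss would lower the exponent $1/3$.
- Randomly split quadratic losses with condition number $\kappa$ need $\tilde O(1+(\kappa p/N)^{1/3})$ rounds, however many machines share the data.
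- For Question 2, the quadratic rate holds globally whenever $M\le Q$. If instead $M\ge K^{7/4}$ and the dimension is high, polynomially many machines cannot improve on $\sqrt K$. Our bounds can differ polynomially only when $Q<M<Q^{7/4}$.

### 1.3 Other related work

For randomly split quadratics, Hendrikx et al. (2020) obtain $\tilde O(1+\sqrt{\kappa/n})$ rounds. Lee et al. (2017) prove a corresponding lower bound for span methods. The recent lower bounds of Wang (2026) that involve $K$ also restrict the messages.

Sketching a Hessian square root is standard (Pilanci and Wainwright, 2017; Bartan and Pilanci, 2022), and Islamov et al. (2021) learn Hessians from compressed messages. Closest to our sketching step is the work of Ghadiri et al. (2024), who solve regression with $\tilde O(mp+p^2)$ bits in total but do not limit individual messages. Balancing the cost of a preconditioner against the number of iterations is also familiar; see Jin et al. (2025).

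The exponent $2/7$ is that of centralized second-order optimization (Monteiro and Svaiter, 2013; Arjevani et al., 2019). The trade-off between exact Hessian and gradient evaluations is studied by Doikov et al. (2023) and Zhang et al. (2026). We claim no novelty for that centralized trade-off. What we need, and prove, is that a regularized constant-factor approximation of the Hessian suffices.

Our quadratic lower bound borrows three ideas:

- hidden random matrices, from oracle lower bounds (Braverman et al., 2020; Dereziński et al., 2026);
- density restoration, from communication complexity (Göös et al., 2017; Mao et al., 2025);
- multiplication of tensor product expanders (Hastings and Harrow, 2009).

The new step combines them so that the resolvent of the publicly known part of the problem is almost a martingale. The non-quadratic lower bound uses pointer chasing (Nisan and Wigderson, 1993).

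### 1.4 Organization and notation

Section 2 presents the algorithms, Section 3 the lower bounds, and Section 4 the conclusions. Proofs are in the appendices.

**Model.** In each round, all machines simultaneously broadcast at most $bp$ bits each. A message may depend on the sender's function, earlier messages and randomness. Local computation is free. A protocol *succeeds* if the master outputs $\hat w$ with $\|\hat w-w^*\|\le\epsilon D$, where $\epsilon\in(0,1]$.

**Notation.** Each $F_j$ is twice differentiable and $L$-smooth, with $\|\nabla F_j(0)\|\le LD$ and $L\ge\mu+\gamma$. Let $\kappa=L/\mu$, and let $\delta$ be the failure probability. All parameters are known. Set
$$\Gamma=2mp\kappa(1+M)/(\epsilon\delta).$$
We write "poly" for a fixed power of $\Gamma$, and a tilde hides powers of $\log\Gamma$. Our algorithms use $b=O(\log\Gamma)$. The letters $c,C$ denote positive absolute constants.

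## 2. Sketched DANE with Sharper Rates

### 2.1 Leveraging the workers' curvature

> **Algorithm 1: SKETCH$(w,\lambda)$**, for $\lambda\ge\mu$.
> 1. If $\lambda\ge2\gamma$, return $P=\nabla^2F_1(w)+\lambda I$.
> 2. Otherwise broadcast $w$ and set $k=\lceil C\frac{\gamma p}{\lambda m}\log\frac{2p}\delta\rceil$.
> 3. For $k$ rounds, each machine $j$ sends $z=\nabla^2F_j(w)^{1/2}g$, with a fresh uniform $g\in\{\pm1\}^p$.
> 4. Return $P=\lambda I+\frac1{mk}\sum zz^\top$.

Step 1 is the usual DANE preconditioner. The other steps allow a regularizer far below $\gamma$.

**Lemma 1 (Quality of the sketch).** *Let $H=\nabla^2F(w)$, and assume only that*
$$\tfrac12H-\gamma I\preceq\nabla^2F_j(w)\preceq2H+\gamma I\quad\text{for all }j.\tag{2}$$
*Then SKETCH takes $O(1+\frac{\gamma p}{\lambda m}\log\frac{2p}\delta)$ rounds. With probability at least $1-\delta$,*
$$\tfrac12(H+\lambda I)\preceq P\preceq2(H+\lambda I).$$

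Condition (2) is weaker than $\gamma$-relatedness. We pair the sketch with Nesterov's iteration for a function $f$ in a metric $B\succ0$, started from $z=x$:
$$y=\frac{x+\theta z}{1+\theta},\quad g=B^{-1}\nabla f(y),\quad x^+=y-g,\quad z^+=(1-\theta)z+\theta y-\frac g\theta.\tag{3}$$

### 2.2 Sharper bounds for quadratic functions

**DANE-S$(\lambda)$** computes $P=\text{SKETCH}(0,\lambda)$ once. It then runs (3) on $F$ from $0$, with $B=4P$ and $\theta^2=\mu/(16\lambda)$.

**Theorem 2 (Convergence of DANE-S).** *Let the $F_j$ be quadratics satisfying (2). Put $\ell_\epsilon=\log(2\kappa/\epsilon)$ and $\ell_\delta=\log(2p/\delta)$. With $\lambda=\mu(1+(Q\ell_\delta/\ell_\epsilon)^{2/3})$, DANE-S succeeds with probability at least $1-\delta$ after*
$$O\big(\ell_\epsilon+(Q\ell_\delta)^{1/3}\ell_\epsilon^{2/3}\big)$$
*rounds. With $\lambda=\mu+2\gamma$, it needs $O(\sqrt{1+K}\,\ell_\epsilon)$ rounds.*

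The machines can also send their entire quadratics in $p+1$ rounds. Choosing the best of these three options gives the entry in Table 1.

**Corollary 3 (Randomly split data).** *Let $N=mn$ convex, $L$-smooth quadratic losses, each with gradient norm at most $LD$ at $0$, be split evenly and uniformly at random. If their average is $\mu$-strongly convex, then*
$$\tilde O\Big(1+\min\big\{\sqrt{\kappa/n},\ (\kappa p/N)^{1/3},\ p\big\}\Big)$$
*rounds suffice with probability at least $1-\delta$.*

### 2.3 Global analysis for strongly convex functions

A sketch is expensive, so it must remain useful far from the point where it was taken. The next lemma controls the Hessian by function values rather than by distance.

**Lemma 4 (Curvature on sublevel sets).** *Let $\Phi$ be convex with $\nu$-Lipschitz Hessian. Suppose $\min\Phi=\Phi(u^*)=0$ and $\Phi(0)\le E$. Put $H_0=\nabla^2\Phi(0)$.*

*(a) For every $u$ and $s\in(0,1]$,*
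$$\nabla^2\Phi((1-s)u)\preceq s^{-1}H_0+3s^{-2}\big(\nu^2(\Phi(u)+E)\big)^{1/3}I.$$

*(b) $u^{*\top}H_0u^*\le3E+3(\nu^2E)^{1/3}\|u^*\|^2$.*

Part (a) bounds the curvature at one point by the value further along the ray. We therefore minimize a weighted average of contracted copies of $\Phi$, whose curvature is controlled by its own value.

Call $\Phi=F+\frac a2\|\cdot\|^2+(\text{affine})$, with $a\ge0$, a *shift* of *modulus* $\sigma=\mu+a$. The added terms are known to the master. The *gap* of a point $x$ is $\Phi(x)-\min\Phi$.

> **Algorithm 2: REDUCE$(\Phi,x,E)$**, for a shift $\Phi$ and a point $x$ of gap at most $E$.
> 1. Set $\chi=(\nu^2E)^{1/3}$, $\lambda=\max\{\sigma,\chi,\sigma(\frac{\gamma p}{\sigma m})^{2/3}\}$ and $P=\text{SKETCH}(x,\lambda)+aI$.
> 2. Set $\ell=2+\lceil\log_2(1+\chi/\sigma)\rceil$. For $1\le k\le\ell$, let $t_k=(1-\frac1{2\ell})^{\ell-k}$ and $\omega_k=2^{-k}/(1-2^{-\ell})$.
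> 3. Define $\Psi(u)=\sum_k\omega_k\Phi(x+t_ku)$ and $f(u)=\Psi(u)+\frac{\sigma}{220\lambda}u^\top Pu$.
> 4. Run $O(1/\theta)$ steps of (3) on $f$ from $0$, with $B=220\ell^2P$ and $\theta^2=\sigma/(24200\ell^2\lambda)$. Call the result $u$.
> 5. Return $x+\bar tu$, where $\bar t=\sum_k\omega_kt_k$.

**Lemma 5 (One sketch per reduction).** *If its sketch succeeds, REDUCE returns a point of gap at most $3E/4$ in*
$$\tilde O\Big(1+\big(\tfrac{\gamma p}{\sigma m}\big)^{1/3}+\big(\nu^2E/\sigma^3\big)^{1/6}\Big)$$
*rounds.*

**DANE-SG$(\tau)$**, for $\tau\ge1$, follows a path of shifts whose moduli $\sigma$ halve down to $\mu$. For each shift it runs (3) on the Moreau envelope with parameter $\tau^2\sigma$. It computes the proximal points by REDUCE, or by plain DANE steps when $\tau^2\ge2K$. Appendix B.3 gives the full schedule.

**Theorem 6 (Global convergence of DANE-SG).** *For a suitable $\tau$, DANE-SG started at $0$ succeeds with probability at least $1-\delta$ after*
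$$\tilde O\Big(1+\min\big\{\sqrt K,\ Q^{1/3}+Q^{1/9}M^{2/9}+M^{2/7}\big\}\Big)$$
*rounds.*

**Remark.** For $m\ge Kp$, the bound is $\tilde O(1+M^{2/7})$. Vector-sized messages then achieve the iteration count of an optimal centralized second-order method.

## 3. Lower Bounds for Arbitrary Protocols

Throughout this section, an $R$-round protocol must succeed with probability at least $2/3$ on every instance in the stated class. In our hard instances, every $F_j$ is itself $\mu$-strongly convex.

### 3.1 Results for quadratic functions

**Theorem 7 (The cube-root law is optimal).** *Let $m\ge C\log^2p$, $p\ge2$ and $\epsilon\le1/K$. Every protocol for $\gamma$-related quadratics satisfies*
$$R+1\ \ge\ \frac{c}{\log^{12}p}\,\min\Big\{\sqrt K,\ \Big(\frac{Kp}{mb}\Big)^{1/3},\ \frac pb\Big\}.$$

**Corollary 8.** *For $m\ge p^2$, $\kappa\ge2$ and $\epsilon\le1/\kappa$, Corollary 3 is optimal up to logarithmic factors among all protocols with $b=\tilde O(1)$.*

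The hard instance is a linear system built from two products of random unitary matrices. Whenever the messages say too much about a factor on some subspace, we reveal its entire product along that subspace. The remainder of each product then has the low moments of a Haar matrix. As a result, the solution of the revealed system is almost a martingale, and each round adds only $O(1)$ to its expected squared norm. The true solution is much longer.

### 3.2 Results for strongly convex functions

**Theorem 9 (The price of nonlinearity).** *Let $m\ge3$ and $\epsilon\le1/K$. Every protocol for $\gamma$-related objectives with $\nu$-Lipschitz Hessians satisfies*
$$R+1\ \ge\ \frac{c\,\min\{\sqrt K,\ M^{2/7},\ p^{1/3}\}}{\log(mbp)}.$$

Quadratics belong to this class, so Theorems 7 and 9 give the last row of Table 1.

**Remark.** Put $T_0=Q^{1/3}+M^{2/7}$. The extra term $Q^{1/9}M^{2/9}$ in Theorem 6 is at most $T_0$ when $M\le Q$ or $M\ge Q^{7/4}$. It is always at most $T_0^{10/9}$. We do not know whether it is necessary.

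### 3.3 Comparison against prior methods

- **Related quadratics.** DANE-HB is optimal up to logarithms among all protocols when $\log^2p\lesssim m\lesssim p/\sqrt K$. For larger $m$, DANE-S is faster, and it needs only polylogarithmically many rounds once $m\ge Kp$. This does not contradict the span lower bounds, because random sketches leave the permitted spans.
- **Statistical scaling.** Take $\kappa=\sqrt N$, as Yuan and Li do. DANE-HB needs about $m^{1/4}$ rounds, and the bound of Hendrikx et al. is $1+(m/n)^{1/4}$. Corollary 3 also gives $1+(p^2/N)^{1/6}$, which does not grow as the data are split further.
- **Cost at the master.** Our master reads the individual sketches rather than their sum, and it works with a $p\times p$ matrix. The improvement is in rounds, not in local computation.

## 4. Conclusions

1. **The square-root rate is not the communication limit.** For quadratics, the limit is $\min\{\sqrt K,(Kp/m)^{1/3},p\}$ up to logarithms, whatever the messages contain.
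2. **The gain is global under moderate nonlinearity.** One sketch serves an entire constant-factor reduction of the gap.
3. **Strong nonlinearity removes the gain.** With the same $m$, $p$ and $K$, quadratics can take polylogarithmically many rounds while general objectives take $\tilde\Omega(\sqrt K)$.

Our bounds leave three cases unresolved: the window $Q<M<Q^{7/4}$, non-quadratic problems with $p<K^{3/2}$, and random splits with $m<p^2$. Theorem 7 also does not cover $m<C\log^2p$.

## Appendix A. Some Auxiliary Lemmas

We use three published facts.

**Lemma 10 (Tropp, 2012).** *Let $X_1,\dots,X_k$ be independent $p\times p$ matrices with $0\preceq X_i\preceq rI$, whose average has mean $I$. Their average lies between $\frac23I$ and $\frac32I$, except with probability at most $2pe^{-k/(18r)}$. The same holds for uniform sampling without replacement (Gross and Nesme, 2010).*

**Lemma 11 (Meckes and Meckes, 2013).** *Haar measure on the unitary group $\mathbb U(k)$, with the Frobenius metric, satisfies a logarithmic Sobolev inequality with constant $C/k$. Consequently $\operatorname{Var}f\le\frac Ck\mathbb E\|\nabla f\|^2$ for smooth $f$, and $\mathbb Ee^{s(f-\mathbb Ef)}\le e^{Cs^2/k}$ for real 1-Lipschitz $f$.*

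**Lemma 12 (Diaconis and Evans, 2001).** *If $X$ is Haar on $\mathbb U(d)$, then $\mathbb E|\operatorname{tr}X^k|^2=\min\{k,d\}$ for $k\ge1$.*

The next two lemmas are variants of standard arguments. They are proved in Appendix D.

**Lemma 13 (Momentum).** *Let $f$ be $C^2$ with minimum $f^*$. Suppose $\nabla^2f\succeq\theta^2B$ everywhere and $\nabla^2f\preceq B/2$ on $\Omega=\{f\le f^*+36E\}$. Run (3) from a point of gap at most $E$, with gradient errors at most $\xi\le\theta\sqrt E/10$ in the $B^{-1}$-norm. Then every $y_i$ lies in $\Omega$, and*
$$f(x_k)-f^*\le2E(1-\theta/2)^k+\frac{4\xi^2}{\theta^2},\qquad\sum_{i<k}\|\nabla f(y_i)\|_{B^{-1}}^2\le(16+k\theta)E.$$

**Lemma 14 (Continuation).** *Suppose a routine reduces a gap bound $E$ to $3E/4$ for any shift. Let $\Phi$ be a shift of modulus $\sigma_0$ whose minimizer is within distance $r$ of a given point $y$. The minimizer can be found to accuracy $r/\mathrm{poly}$ with $\tilde O(1)$ calls. Each call has modulus $\sigma\ge\sigma_0$ and $E\le2\sigma r^2$.*

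## Appendix B. Proofs for Section 2

**Rounding.** Only transmitted vectors are rounded. Workers are used only for gradients and sketches, at points of norm at most $\mathrm{poly}\cdot D$. For any fixed $C$, a word length $b=O(\log\Gamma)$ gives a gradient in two rounds with error at most $\mu D\Gamma^{-C}$. It perturbs $P$, and the Hessian at the sketch point, by at most $\mu\Gamma^{-C}$. All gap bounds below are at least $\mu D^2/\mathrm{poly}$, and all metrics satisfy $B\succeq\mu I/\mathrm{poly}$. Hence $\xi$ in Lemma 13 can be made smaller than $\theta\sqrt E$ by any polynomial factor.

### B.1 Proofs of Lemma 1, Theorem 2 and Corollary 3

**Lemma 1.** If $\lambda\ge2\gamma$, the claim follows directly from (2). Otherwise consider the $mk$ independent matrices
$$X=(H+\lambda I)^{-1/2}(zz^\top+\lambda I)(H+\lambda I)^{-1/2}.$$
Their average has mean $I$. By (2) and $\|g\|^2=p$,
$$\|X\|\le(2+\gamma/\lambda)p+1\le7\gamma p/\lambda.$$
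Apply Lemma 10. The slack between $[\frac23,\frac32]$ and $[\frac12,2]$ absorbs rounding. ∎

**Theorem 2.** Lemma 1 and $\lambda\ge\mu$ give $\frac\mu{4\lambda}P\preceq H\preceq2P$. Lemma 13 therefore applies with $E=LD^2/2$. After $O(\sqrt{\lambda/\mu}\,\ell_\epsilon)$ steps, the gap is at most $\mu\epsilon^2D^2/2$. The sketch costs $O(1+Q\ell_\delta\mu/\lambda)$ rounds, and nothing if $\lambda\ge2\gamma$. Substituting the two values of $\lambda$ gives the result. ∎

**Corollary 3.** Let $A_i$ be the loss Hessians and set $\gamma=CL\log(2mp/\delta)/n$. If $\gamma\ge L$, then (2) is automatic. Otherwise apply Lemma 10 on each machine to
$$(H+\gamma I)^{-1/2}(A_i+\gamma I)(H+\gamma I)^{-1/2},$$
which has norm at most $2L/\gamma$. A union bound gives (2) with probability at least $1-\delta/2$. Now apply Theorem 2 with $K=\tilde O(\kappa/n)$, or send the entire quadratics. ∎

### B.2 Proofs of Lemmas 4 and 5

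**Lemma 4.** The case $\nu=0$ follows by a limit, so assume $\nu>0$.

(a) Fix a unit vector $v$ and $t>0$. Let $S$ be the sum of the values of $\Phi$ at the two points $(1-s)u\pm stv$. Convexity and Taylor's formula at $0$ give
$$S\le2\Phi(u)+s\big(2E+t^2v^\top H_0v+\nu t^3/3\big).$$
Taylor's formula at $(1-s)u$, together with $\Phi\ge0$, gives
$$S\ge s^2t^2\,v^\top\nabla^2\Phi((1-s)u)v-\nu s^3t^3/3.$$
Combine the two bounds and take $t^3=(\Phi(u)+E)/\nu$.

(b) Let $\varphi(t)=\Phi(tu^*)$, $h=\varphi''(0)$ and $a=\nu\|u^*\|^3$. Then $\varphi(1)=\varphi'(1)=0$ and $\varphi''(t)\ge\max\{0,h-at\}$. For $t_0\in(0,1]$,
$$E\ge\varphi(0)=\int_0^1t\varphi''(t)\,dt\ge ht_0^2/2-at_0^3/3.$$
Take $t_0=\min\{1,(E/a)^{1/3}\}$. ∎

**Lemma 5.** Translate so that $x=0$ and $\min\Phi=\Phi(u^*)=0$. Lemma 1 gives $\frac12(H_0+\lambda I)\preceq P\preceq2(H_0+\lambda I)$. All $t_k$ lie in $[\frac12,1]$.

*Step 1: the minimum of $f$ is small.* Convexity gives $\Psi(u^*)\le E/2$. Since $\|u^*\|^2\le2E/\sigma$, Lemma 4(b) yields
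$$u^{*\top}Pu^*\le2(3E+4\lambda\|u^*\|^2)\le22\lambda E/\sigma.$$
Thus $0\le f^*\le0.6E$, while $f(0)\le E$.

*Step 2: $f$ is smooth on its sublevel set.* Suppose $f(u)\le f^*+36E$, so that $\Psi(u)\le37E$. For $k<\ell$, Lemma 4(a) with $s=1/(2\ell)$ gives
$$\nabla^2\Phi(t_ku)\preceq2\ell H_0+12\ell^2\nu^{2/3}(\Phi(t_{k+1}u)+E)^{1/3}I.$$
Because $\omega_k=2\omega_{k+1}$, Jensen's inequality gives
$$\sum_{k<\ell}\omega_k(\Phi(t_{k+1}u)+E)^{1/3}\le(2\Psi(u)+E)^{1/3}\le(75E)^{1/3}.$$

For $k=\ell$, use $\nabla^2\Phi(u)\preceq H_0+\nu\|u\|I$. Since $\Phi(\bar tu)\le\Psi(u)\le37E$, strong convexity gives $\|u\|\le21\sqrt{E/\sigma}$. Hence
$$\omega_\ell\nu\|u\|\le2^{1-\ell}\cdot21\chi\sqrt{\chi/\sigma}\le6\chi.$$
Summing over $k$ shows $\nabla^2\Psi(u)\preceq54\ell^2(H_0+\chi I)\preceq108\ell^2P$. Therefore $\nabla^2f(u)\preceq B/2$.

*Step 3: conclusion.* The quadratic term in $f$ ensures $\nabla^2f\succeq\theta^2B$. By Lemma 13, $O(1/\theta)$ steps produce $u$ with $\Phi(\bar tu)\le f(u)\le3E/4$. Each step needs $\ell$ gradients. The total cost is $\tilde O(\sqrt{\lambda/\sigma}+\gamma p/(\lambda m))$, which is the stated bound. ∎

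### B.3 Proof of Theorem 6

Apply Lemma 14 to $F$ with $y=0$ and $r=D$. It remains to supply a reduction routine for a shift $\Phi$ of modulus $\sigma$ and a gap bound $E\le2\sigma D^2$.

*Outer loop.* Put $\eta=\tau^2\sigma$ and
$$\Phi_\eta(y)=\min_w\Big\{\Phi(w)+\frac\eta2\|w-y\|^2\Big\},$$
with minimizer $\operatorname{prox}(y)$. This envelope is $C^2$, $\eta$-smooth and $\sigma/2$-strongly convex. It has the same minimum as $\Phi$, and
$$\Phi(\operatorname{prox}y)\le\Phi_\eta(y)\le\Phi(y),\qquad\nabla\Phi_\eta(y)=\eta(y-\operatorname{prox}y).$$

Run (3) on $\Phi_\eta$ with $B=2\eta I$ and $\theta=1/(2\tau)$. After $O(\tau)$ steps its gap is at most $E/2$. One further proximal evaluation gives a point of $\Phi$-gap at most $3E/4$. Accuracy $D/\mathrm{poly}$ suffices in all proximal evaluations.

Let $r_i$ be the distance from the center of the $i$-th evaluation to its exact answer. Lemma 13, together with $\eta r_i^2/2\le E$ for the last evaluation, gives $\sum_ir_i^2=O(E/\eta)=O(D^2/\tau^2)$. By Hölder's inequality,
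$$\sum_ir_i^{1/3}=O(\tau^{1/2}D^{1/3}).\tag{4}$$

*Inner loop.* Each proximal subproblem is a shift of modulus at least $\tau^2\mu$. Given $r\ge r_i$, Lemmas 5 and 14 solve it in
$$\tilde O\Big(1+(Q/\tau^2)^{1/3}+\big(\nu r/(\tau^2\mu)\big)^{1/3}\Big)$$
rounds. Since $r_i$ is unknown, start from $r=D/\mathrm{poly}$ and keep doubling $r$. Abandon an attempt if it queries a point of norm above $\mathrm{poly}\cdot D$. Accept an answer once its gradient norm certifies the required accuracy. By solving each attempt polynomially more accurately than required, we ensure that the first $r\ge r_i$ is accepted. This search costs a logarithmic factor.

*Total cost.* Summing with (4) gives
$$\tilde O\big(\tau+(\tau Q)^{1/3}+M^{1/3}\tau^{-1/6}\big).$$
The choice $\tau=\max\{1,\min\{M^{2/7},(M/Q)^{2/3}\}\}$ gives the second term of the minimum in the theorem. There are polynomially many sketches, so we give each one failure probability $\delta/\mathrm{poly}$.

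For the first term, take $\tau=\sqrt{1+2K}$, so that $\eta\ge2\gamma$. Solve each proximal subproblem by DANE steps: at the current point $w$, replace $F$ by $F_1+\langle\nabla F(w)-\nabla F_1(w),\cdot\rangle$ and minimize. This map fixes the proximal point and is $\gamma/\eta$-Lipschitz. Each evaluation therefore takes $\tilde O(1)$ rounds. ∎

## Appendix C. Proofs for Section 3

We use random instances, so by averaging we may assume that the protocol is deterministic.

### C.1 A hard linear system

Let $2q$ players hold independent Haar matrices $U_1,\dots,U_{2q}\in\mathbb U(d)$. Put
$$U=U_q\cdots U_1,\qquad V=U_{2q}\cdots U_{q+1}.$$
Define the unitary map $W(x,y)=(Vy,Ux)$ on $\mathbb C^d\oplus\mathbb C^d$. For $\rho\in(0,1)$, let
$$e=(e_1,0),\qquad z^\star=(I-\rho W)^{-1}e,\qquad h=\frac1{1-\rho^2}.$$

**Proposition 15.** *Let $d\ge C$, $q\ge C\log^2d$ and $h\le cd$. Suppose a protocol has $R$ rounds, with $R+1\le ch$, and sends at most $cd^2/\log^4d$ bits in total. Then every function $\hat z$ of its transcript satisfies*
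$$\Pr\big[\|\hat z-z^\star\|\le1/(5h)\big]\le1/4.$$

The proof analyzes a process that reveals the messages together with some extra information.

**The revealed state.** The first $q$ players form the side of $U$, and the others form the side of $V$. At any time, $U_i$ has been revealed on a subspace $S_i$. Within each side we maintain $S_{i+1}=U_iS_i$. Thus $U$ is known on $S_U=S_1$, and $V$ is known on $S_V=S_{q+1}$.

The unrevealed part of $U_i$ maps $S_i^\perp$ onto $(U_iS_i)^\perp$. In orthonormal bases determined by the history, it is a unitary matrix $Y_i$. Every item we reveal will be a function of the earlier history and a single $U_i$. The $Y_i$ therefore remain conditionally independent.

Let $\Delta_i$ be the relative entropy of the conditional law of $Y_i$ with respect to Haar measure. For a subspace $X$, let $\Delta_i(X)$ be the corresponding relative entropy for the restriction $Y_i|_X$. The chain rule gives three facts:

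- A message of $s$ bits from player $i$ increases $\Delta_i$ by at most $s$ in expectation.
- Revealing $Y_i|_X$, for $X$ determined by the history, decreases $\Delta_i$ by $\Delta_i(X)$ in expectation.
- Revealing $Y_i^{-1}$ on such a subspace does not increase $\Delta_i$ in expectation.

Here we use that a Haar matrix, conditioned on its action on a subspace, is Haar on the complement.

Fix $\alpha=c_0/\log^4d$, with $c_0$ a small constant. A side is *stable* if
$$\Delta_i(X)\le\alpha d\dim X$$
for all its players $i$ and all subspaces $X$. Both sides are initially stable.

**Turns.** Split each round into a turn of side $U$ followed by a turn of side $V$. In its turn, a side first reveals its messages for that round. Then, while it is unstable, it performs a *restoration*:

1. Choose a violating pair $(i,X)$ and reveal $Y_i|_X$.
2. Reveal the later factors of that side on the successive images of $X$.
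3. Reveal the inverses of its earlier factors on $X$ and its successive preimages.

This preserves $S_{i+1}=U_iS_i$. Relative entropy is lower semicontinuous, so $X$ can be chosen measurably from a countable dense family.

If the revealed dimension of a side exceeds $d/1000$, reveal that side completely and stop. We call this *overflow*.

After the protocol ends, give each side one more turn. It reveals its factors successively along the relevant block of $\hat z$, and then restores stability. Without overflow, $\hat z\in S_U\oplus S_V$ at the end.

The sum $\sum_i\Delta_i$ starts at zero and stays nonnegative. By the three facts above, the expected total dimension added by restorations is at most the number of bits divided by $\alpha d$. For small enough $c$, Markov's inequality gives
$$\Pr[\text{overflow}]\le0.01.\tag{5}$$

**Lemma 16 (A stable side has Haar moments).** *Let $J=\lceil20\log_2d\rceil$. Suppose a side is stable and has not overflowed, and let $Y$ be the product of its $Y_i$. Every monomial of degree at most $2J$ in the entries of $Y$ and $\bar Y$ has conditional expectation within $2^{-q}$ of its Haar expectation.*

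*Proof.* Let $d'\ge d/2$ be the size of $Y$. Put $\pi(Y)=Y^{\otimes s}\otimes\bar Y^{\otimes s'}$ with $1\le s+s'\le2J$, and let $\Pi_H$ be its Haar mean. We first show that
$$\|\mathbb E\pi(Y_i)-\Pi_H\|\le\tfrac12.\tag{6}$$

Fix unit tensors $\phi,\psi$ and set $f(Y)=\operatorname{Re}\langle\phi,\pi(Y)\psi\rangle$. Let $\Sigma$ be the average of the one-factor partial traces of $\psi\psi^*$, conjugated for the factors carrying $\bar Y$. Then $\Sigma\succeq0$ and $\operatorname{tr}\Sigma=1$. Replacing one tensor factor at a time and applying Cauchy–Schwarz gives
$$|f(Y)-f(Y')|\le2J\|(Y-Y')\Sigma^{1/2}\|_F.$$

Order the columns by an eigenbasis of $\Sigma$, with decreasing eigenvalues. The $(k+1)$-st eigenvalue is at most $1/(k+1)$. Take $k_j=2^j-1$, starting at $j=0$, for as long as this is at most $d'/2$. End the sequence with $d'$. Then $k_{j+1}\le4(k_j+1)$.

Let $f_j$ be the Haar conditional mean of $f$ given the first $k_j$ columns. Once these columns are fixed, $f$ is $2J/\sqrt{k_j+1}$-Lipschitz on a unitary group of size at least $d/4$. By Lemma 11 and Jensen's inequality, $f_{j+1}-f_j$ is conditionally sub-Gaussian under Haar measure, with variance proxy $CJ^2/(d(k_j+1))$.

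By stability and the chain rule, the expected conditional relative entropy of columns $k_j+1,\dots,k_{j+1}$ is at most $\alpha dk_{j+1}$. The variational formula for relative entropy now gives
$$\big|\mathbb E(f_{j+1}-f_j)(Y_i)\big|\le\Big(\frac{CJ^2}{d(k_j+1)}\,\alpha dk_{j+1}\Big)^{1/2}\le C'J\sqrt\alpha.$$
There are $O(\log d)$ terms, so their sum is at most $1/2$ for small $c_0$. This proves (6).

Haar invariance gives $\Pi_H\pi(Y_i)=\pi(Y_i)\Pi_H=\Pi_H$. By independence,
$$\mathbb E\pi(Y)-\Pi_H=\prod_i\big(\mathbb E\pi(Y_i)-\Pi_H\big).$$
This has norm at most $2^{-q}$, and each monomial is an entry of some $\pi(Y)$. ∎

**The revealed resolvent.** Let $S=S_U\oplus S_V$, let $\Pi_S$ be its orthogonal projector, and put
$$W_0=W\Pi_S,\qquad G=(I-\rho W_0)^{-1}.$$
These are determined by the history, and $\|G\|\le1/(1-\rho)\le2h\le2d$. Direct multiplication gives
$$\Lambda:=G+G^*-I=G^*(I-\rho^2\Pi_S)G=G(I-\rho^2\Pi_{WS})G^*\succeq0.\tag{7}$$
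Define $Z=\langle e,\Lambda e\rangle+\operatorname{tr}\Lambda/(2d)$.

**Lemma 17 (Revealing one side).** *Suppose both sides are stable and have not overflowed. Let $G'$ be the resolvent obtained by revealing one side completely. Conditionally on the history,*
$$\|\mathbb EG'-G\|\le d^{-5},\qquad\mathbb E\|(G'-G)e\|^2\le C(1+Z^2).$$

*Proof.* Consider side $U$; the other case is identical. Let $\Pi$ project onto $S_U^\perp\oplus0$, and let $\Pi'$ project onto $0\oplus(US_U)^\perp$. Regard $Y$ as a unitary map from the first space to the second. With $T=\rho\Pi G\Pi'$, the resolvent identity gives
$$G'-G=\rho\,GY(I-TY)^{-1}\Pi G.\tag{8}$$

*Step 1: $T$ is a contraction of low rank.* Take $r$ in the range of $\Pi'$ and put $x=Gr$. The two terms in $x=r+\rho W_0x$ are orthogonal. Hence $\|x\|^2=\|r\|^2+\rho^2\|\Pi_Sx\|^2$, which implies $\|\Pi x\|\le\|r\|$. Thus $\|T\|\le\rho$.

Since $\Pi\Pi'=0$, we also have $T=\rho^2\Pi GW_0\Pi'$. Its rank is therefore at most $\dim S_V\le d/1000$.

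*Step 2: the Haar case.* Suppose for now that $Y$ is Haar, of size $d'\ge d/2$. Let $\Pi_1$ and $\Pi_2$ project onto $(\ker T)^\perp$ and the range of $T$. The unit spheres of these spaces have $\frac14$-nets of size at most $9^{d/500}$. For fixed unit vectors $u,v$,
$$\Pr[|\langle u,Yv\rangle|>1/4]=(15/16)^{d'-1}.$$
A union bound shows that $\|\Pi_1Y\Pi_2\|\le1/2$, except with probability $e^{-cd}$. On this event,
$$\|(TY)^j\|\le2^{1-j}\quad\text{and}\quad\|(YT)^j\|\le2^{1-j}\qquad(j\ge1).\tag{9}$$

Put $u=\Pi Ge$ and $v=Y(I-TY)^{-1}u$. Invariance under $Y\mapsto e^{i\varphi}Y$ gives $\mathbb Ev=0$. The derivative of $v$ in a direction $\dot Y$ is
$$(I-YT)^{-1}\dot Y(I-TY)^{-1}u.$$
Both inverses have norm at most $3$ on the event (9), and at most $2d$ always. The variance bound in Lemma 11 gives $\mathbb E|\langle a,v\rangle|^2\le C\|u\|^2/d$ for every unit vector $a$. Using (8) and then (7),
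$$\mathbb E\|(G'-G)e\|^2\le\frac Cd\|\Pi Ge\|^2\|G\Pi'\|_F^2\le\frac Cd\langle e,\Lambda e\rangle\operatorname{tr}\Lambda\le C'Z^2.\tag{10}$$

*Step 3: transfer to the actual law.* Truncate (8) to
$$G_J=G+\rho\sum_{j<J}GY(TY)^j\Pi G.$$
Then
$$\|G'-G_J\|\le(2d)^3\|(TY)^J\|_F.\tag{11}$$

Consider the entries of $G_J$ and the two quantities $\|(G_J-G)e\|^2$ and $\|(TY)^J\|_F^2$. Each is a polynomial of degree at most $2J$ in $Y,\bar Y$, whose coefficients have absolute sum $d^{O(J)}$. Since $q\ge C\log^2d$, Lemma 16 shows that each has expectation within $d^{-40}$ of its Haar value.

By (9), the Haar mean of $\|(TY)^J\|_F^2$ is at most $d(4^{1-J}+e^{-cd})$. Hence the remainder (11) has $L^2$ norm at most $d^{-10}$ under both laws. The Haar mean of $G_J$ is exactly $G$, by phase invariance. This proves the first claim, and (10) gives the second. ∎

**Proof of Proposition 15.** Let $G_t$ and $Z_t$ be the values after $t$ turns, and let $\mathbb E_t$ denote expectation given the history at that time. There are at most $2R+2\le d$ turns. Stop at overflow, or when $Z_t>100$.

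During a turn, the other side's state does not change. The matrix $G'$ obtained by fully revealing the active side is therefore *the same random matrix* at the start and at the end of the turn. Lemma 17 applies at both times, unless the turn overflows, in which case $G_{t+1}=G'$. In either case,
$$\|\mathbb E_tG'-G_t\|\le d^{-5},\qquad\|\mathbb E_{t+1}G'-G_{t+1}\|\le d^{-5}.$$

First, these bounds give $\mathbb E_tZ_{t+1}\le Z_t+8d^{-5}$. Since $Z_0=2$ and $Z_t\ge0$, the maximal inequality yields
$$\Pr[\max_tZ_t>100]\le0.03.\tag{12}$$

Second, before stopping, Jensen's inequality and Lemma 17 give
$$\mathbb E_t\|G_{t+1}e\|^2\le\mathbb E_t\|G'e\|^2+1\le\|G_te\|^2+C.$$
The final resolvent thus satisfies $\mathbb E\|Ge\|^2\le C'(R+1)$. For small enough $c$,
$$\Pr[\|Ge\|^2\ge h/4]\le0.01.\tag{13}$$

Next we show that the true solution is long. Let $X=VU$, which is Haar. Applying (7) with $S$ equal to the whole space gives
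$$\|z^\star\|^2/h=1+2\operatorname{Re}\sum_{k\ge1}\rho^{2k}(X^k)_{11}.$$
The terms of the series are orthogonal in $L^2$, by phase invariance. Conjugation invariance and Lemma 12 give
$$\mathbb E|(X^k)_{11}|^2=\frac{\mathbb E|\operatorname{tr}X^k|^2+d}{d(d+1)}\le\frac2d.$$
Consequently,
$$\Pr[\|z^\star\|^2<h/2]\le32h/d\le0.01.\tag{14}$$

Suppose none of the events in (5) and (12)–(14) occurs. Then $\hat z\in S$, so
$$Ge-\hat z=G(I-\rho W)(z^\star-\hat z).$$
If $\|\hat z-z^\star\|\le1/(5h)$, it follows that $\|Ge-z^\star\|\le1$. This contradicts $\|Ge\|<\sqrt h/2$ and $\|z^\star\|\ge\sqrt{h/2}$, because $h\ge1/c$ is large. The four excluded events have total probability below $1/4$. ∎

### C.2 Proofs of Theorem 7 and Corollary 8

Let $R_*$ be the minimum in Theorem 7. Set
$$q=\lceil C\log^2p\rceil,\quad d=\Big\lfloor\frac p{4q}\Big\rfloor,\quad T=\frac{R_*}{C_1\log^{10}p},\quad s=\Big\lceil\frac{2mT^2}K\Big\rceil,$$
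where $C_1$ is large. We may assume that $p$ is large and $T\ge2$, since otherwise the theorem is trivial. Let $\varrho=1-1/T$.

**The instance.** Identify $4qd$ coordinates of $w$ with blocks $x_0,\dots,x_{2q-1}\in\mathbb C^d$, indexed cyclically. Define
$$\varphi_i=\varrho\|x_i-U_ix_{i-1}\|^2\qquad(1\le i\le2q),$$
and add the linear term $-2\operatorname{Re}\langle e_1,x_0-\varrho U_{2q}x_{2q-1}\rangle$ to $\varphi_{2q}$. Each $\varphi_i$ has Hessian between $0$ and $4I$.

Put $\gamma'=2mT^2\mu/s\le\gamma$. For each $i$, give $s$ workers the function
$$\frac{\gamma'}4\varphi_i+\frac\mu2\|w\|^2.$$
All other machines, including the master, hold only $\frac\mu2\|w\|^2$. There are enough workers, because
$$2qs\le2q+4qmT^2/K\le m-1.$$
Every local Hessian lies between $\mu I$ and $(\mu+\gamma)I$, so the instance is $\gamma$-related.

**Its minimizer.** Let $\mathbf W$ be the unitary map $(\mathbf Wx)_i=U_ix_{i-1}$, and let $\mathbf e$ equal $e_1$ in block $0$ and zero elsewhere. The identity
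$$\|(I-\varrho\mathbf W)x\|^2=\varrho\|(I-\mathbf W)x\|^2+(1-\varrho)^2\|x\|^2$$
shows that, on these coordinates,
$$F=\frac{\mu T^2}2\|(I-\varrho\mathbf W)x-\mathbf e\|^2+\text{const}.$$
Hence $\|w^*\|\le T$, and $(x_0^*,x_q^*)=z^\star$ for $\rho=\varrho^q$. The corresponding $h$ satisfies $T/(2q)\le h\le T$.

Rescale lengths so that $D$ corresponds to $T$. Then $\|\nabla F_j(0)\|\le LD$. In the original units, success means error at most $\epsilon T\le T/K\le1/(5h)$.

**Counting bits.** The messages of inactive machines, and the master's output, are functions of the transcript. Player $i$ can simulate all $s$ workers holding $\varphi_i$. In $R\le T$ rounds, the players send at most
$$2qsbpT\le2qbp\Big(T+\frac{2mT^3}K\Big)\le\frac{6qp^2}{C_1\log^{10}p}\le\frac{cd^2}{\log^4d}\tag{15}$$
bits. Also $h\le T\le cd$. Proposition 15 forces $R+1>ch\ge cT/(2q)$, which proves Theorem 7. ∎

**Corollary 8.** Use the same construction with $\gamma=(L-\mu)/n$. Take $s$ copies of each loss $\frac{n\gamma'}4\varphi_i+\frac\mu2\|w\|^2$, and let all remaining losses be $\frac\mu2\|w\|^2$.

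The middle inequality in (15) implies $2qs\le p/20$. Since $m\ge p^2$, the special losses land on distinct workers with probability at least $0.99$. Conditional on any such assignment, we have the instance above with $K=(\kappa-1)/n$. A protocol violating its lower bound therefore succeeds with probability at most $0.26$. ∎

### C.3 Proof of Theorem 9

Let $A=\lceil Cmbp\rceil^3$ and
$$T=\Big\lfloor c\min\{\sqrt K,M^{2/7},p^{1/3}\}/\log A\Big\rfloor.$$
We may assume $T\ge8$. Random sign vectors provide unit vectors $v_1,\dots,v_A\in\mathbb R^d$, with $d=O(T^2\log A)$, whose pairwise inner products have absolute value at most $1/(128T)$. For small $c$, we have $Td\le p$.

**The instance.** Draw independent uniform maps $f_1,\dots,f_T:[A]\to[A]$. Put $a_0=1$ and $a_k=f_k(a_{k-1})$. Let $w$ contain blocks $x_1,\dots,x_T\in\mathbb R^d$, and fix $x_0=Tv_1$. With $\beta=1/\log(AT)$, define
$$\psi_k(w)=\beta\log\Big(1+\sum_{a\in[A]}\exp\frac{\langle v_a,x_{k-1}\rangle-\langle v_{f_k(a)},x_k\rangle-2}{\beta}\Big).$$

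Give the odd terms to one group of $\lfloor(m-1)/2\rfloor$ workers and the even terms to a second group of the same size. Give every machine $\frac\mu2\|w\|^2$, and choose the weights so that
$$F(w)=\frac\mu2\Big(\|w\|^2+8T^2\sum_k\psi_k(w)\Big).$$

The first three derivatives of $\psi_k$ have norms $O(1)$, $O(1/\beta)$ and $O(1/\beta^2)$. Terms of equal parity use disjoint blocks. The local functions are therefore $O(\mu T^2/\beta)$-related and have $O(\mu T^2/\beta^2)$-Lipschitz Hessians. Rescale lengths so that $D$ corresponds to $2T^{3/2}$. The choice of $T$ then gives the required bounds $\gamma$, $\nu$ and $\|\nabla F_j(0)\|\le LD$. We continue in the original units.

**A solution reveals the pointers.** At the point with $x_k=(T-k)v_{a_k}$, every numerator in $\psi_k$ is at most $-1$, so $\psi_k\le1/T$. Thus
$$\|w^*\|^2+8T^2\sum_k\psi_k(w^*)\le T^3+8T^2\le2T^3.$$
In particular, the bound on $\|w^*\|$ holds. Moreover,
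$$\psi_k\ge\max\{0,\ \langle v_{a_{k-1}},x_{k-1}\rangle-\langle v_{a_k},x_k\rangle-2\}.$$
Telescoping gives $\langle v_{a_k},x_k^*\rangle\ge T/2$ for $k\le T/8$.

A successful output has error at most $1$. It therefore satisfies $\langle v_{a_k},\hat x_k\rangle\ge T/4$ and $\|\hat x_k\|\le2T^{3/2}$. If $r$ of the vectors $v_a$ have inner product at least $T/4$ with such an $\hat x_k$, Cauchy–Schwarz gives
$$r^2\le64T\Big(r+\frac{r^2}{128T}\Big).$$
So on success, the transcript determines a list of at most $128T$ indices containing $a_k$.

**Few rounds cannot reveal them.** Let $\mathcal H_t$ consist of the first $t$ rounds of messages and $a_0,\dots,a_t$. Given $\mathcal H_t$, the odd maps are independent of the even maps. Let $\zeta_t$ be the expected total variation distance from uniform of the law of $a_{t+1}$ given $\mathcal H_t$. Then $\zeta_0=0$.

Let $\mathcal H'$ extend $\mathcal H_t$ by the next messages of the group holding $f_{t+2}$. By conditional independence, this extension does not change the law of $a_{t+1}$. Passing from $\mathcal H'$ to $\mathcal H_{t+1}$ likewise does not change the law of $f_{t+2}$.

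Write $\Delta(a)$ for the distance from uniform of $f_{t+2}(a)$ given $\mathcal H'$. The values of $f_{t+2}$ are initially independent, so their mutual informations with $\mathcal H'$ sum to at most its entropy. Pinsker's inequality gives
$$\zeta_{t+1}=\mathbb E\Delta(a_{t+1})\le\zeta_t+\frac1A\sum_a\mathbb E\Delta(a)\le\zeta_t+\sqrt{\frac{T(mbp+\log A)}{2A}}.$$

If $R+1\le T/8$, then $\zeta_R\le0.1$. Any list of size $128T$ determined by the transcript contains $a_{R+1}$ with probability at most $0.1+128T/A<2/3$. This contradicts the success guarantee. ∎

## Appendix D. Proofs of Auxiliary Lemmas

### D.1 Proof of Lemma 13

Change variables so that $B=I$. From a point $x\in\Omega$, the segment to $x-2\nabla f(x)$ stays in $\Omega$ and decreases $f$ by at least $\|\nabla f(x)\|^2$. Hence $\|\nabla f\|^2\le f-f^*$ on $\Omega$, and $\sqrt{f-f^*}$ is $\frac12$-Lipschitz there.

Let $x^*$ be the minimizer and set
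$$\mathcal V=f(x)-f^*+\frac{\theta^2}2\|z-x^*\|^2.$$
Initially $\mathcal V\le2E$. Suppose inductively that $\mathcal V\le3E$. Then $\|y-x\|\le2\sqrt{3E}$, so $f(y)-f^*\le12E$ and $\|g\|\le4\sqrt E$. The segment from $y$ to $x^+$ therefore lies in $\Omega$.

Write $\varepsilon=g-\nabla f(y)$ and $\bar z=(1-\theta)z+\theta y$. Then
$$f(x^+)\le f(y)-\tfrac34\|g\|^2+\langle\varepsilon,g\rangle$$
and
$$\tfrac{\theta^2}2\|z^+-x^*\|^2\le\tfrac{(1-\theta)\theta^2}2\|z-x^*\|^2+\tfrac{\theta^3}2\|y-x^*\|^2-\theta\langle g,\bar z-x^*\rangle+\tfrac12\|g\|^2.$$
Note that $\theta(\bar z-x^*)=(1-\theta)(y-x)+\theta(y-x^*)$. Add the two inequalities and apply strong convexity at $y$:
$$\mathcal V^+\le(1-\theta)\mathcal V-\tfrac14\|g\|^2-\theta\langle\varepsilon,z^+-x^*\rangle.$$
The last term is at most $\xi\sqrt{2\mathcal V^+}\le\frac\theta2\mathcal V^++\xi^2/\theta$. Therefore
$$\mathcal V^++\tfrac14\|g\|^2\le(1-\theta/2)\mathcal V+2\xi^2/\theta.$$
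This preserves $\mathcal V\le3E$. Iterating it gives the first claim, and summing it gives the second. ∎

### D.2 Proof of Lemma 14

Let $\sigma_i=2^i\sigma_0$ and $\Phi_i=\Phi+\frac{\sigma_i-\sigma_0}2\|\cdot-y\|^2$. The minimizer of each $\Phi_i$ is within distance $r$ of $y$.

Start at the least $i\ge0$ with $\sigma_i\ge L$. There $\Phi_i$ is $2\sigma_i$-smooth, so $y$ has gap at most $\sigma_ir^2$. A constant number of calls reduces a gap bound of $2\sigma_ir^2$ to $\sigma_ir^2/2$. The resulting point $x$ satisfies
$$\Phi_{i-1}(x)\le\Phi_i(x)\le\min\Phi_{i-1}+\tfrac12\sigma_{i-1}r^2+\tfrac12\sigma_ir^2.$$
Its gap for $\Phi_{i-1}$ is thus at most $2\sigma_{i-1}r^2$. Descend to $i=0$, and make $O(\log\Gamma)$ further calls. ∎
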